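# Optimal portfolios for concave preferences: reasonable asymptotic elasticity beyond expected utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study portfolio choice for increasing concave preferences that are finite on bounded claims, continuous along monotone sequences and sensitive to large losses. They need not be of expected utility type. We prove that if an optimal claim exists in every complete market compatible with the preferences, then one exists in every incomplete semimartingale market that has an equivalent compatible separating measure. Both properties are equivalent to a growth condition on the expenditure function. For law invariant preferences they are also equivalent to a diversification property that involves no prices. This property reduces to Schachermayer's reasonable asymptotic elasticity for expected utility, and for rank dependent utility with a continuous, strictly increasing, concave distortion. The main tool is a theorem of James type for unbounded convex sets, in which only the functionals with a finite supremum are assumed to attain it.

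**Keywords:** *Non-expected Utility, Incomplete Markets, Asymptotic Elasticity, James' Theorem.*

**JEL classification:** D81, G11

**AMS classification:** 91G10, 46B10, 60G44

## 1 Introduction

Let $(\Omega,\mathcal F,P)$ be the completion of an atomless Borel probability on a Polish space, and let $\mathbb P$ be the set of probabilities equivalent to $P$. A *market* is a filtration $(\mathcal F_t)_{t\in[0,T]}$ satisfying the usual conditions, together with an $\mathbb R^d$-valued semimartingale $X$. Write $K$ for the cone of terminal values of the integrals $H\cdot X$ that are uniformly bounded from below, and put

$$C=(K-L^0_+)\cap L^\infty,\qquad M=\{Q\ll P: E_Q[f]\le 0\ \ \forall f\in C\}.$$

These integrals are supermartingales under each *separating measure* $Q\in M$ ([8], Lemmas 1 and 3).

For an expected utility $Eu$ on the real line, the existence of optimal portfolios in all markets is decided by the reasonable asymptotic elasticity of $u$ (Schachermayer [20]). Frittelli [8] derived existence from an equivalent growth condition on the conjugate of $u$. That condition makes the pricing measures compatible with $u$ stable under bounded changes of density. Here we find the necessary and sufficient condition for preferences that have no utility function $u$.

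Preferences are given by a functional $J:L^0\to[-\infty,+\infty]$ with the following properties.

**(A1)** $J$ is increasing, finite on $L^\infty$, and concave (its hypograph is convex).

**(A2)** $J(f_n)\to J(f)$ in each of three cases: $f_n\downarrow f$ with $J(f_1)<+\infty$; $f_n\uparrow f$ with $f_1,f\in L^\infty$; $f_n=f\wedge n$.

**(A3)** If $P(g<0)>0$ and $J(g)<+\infty$, then $J(tg)\to-\infty$ as $t\to+\infty$.

For expected utility, (A2) is the monotone convergence theorem and (A3) follows from the Inada conditions. Conditions like (A3) are known as sensitivity to large losses [10]. We call $J$ *strictly increasing* if $J(f+1_A)>J(f)$ whenever $J(f)$ is finite and $P(A)>0$.

Put $J(\infty)=\sup_{x\in\mathbb R}J(x)$ and, for $Q\ll P$,

$$U(x)=\sup_{f\in C}J(x+f),\qquad U_Q(x)=\sup\{J(f): f\in L^\infty,\ E_Q[f]\le x\}.$$

By (A2), replacing $C$ with $K$ does not change $U(x)$. As in [8], Section 1.1, we say that $Q$ is *compatible* with $J$ if $U_Q(x)<J(\infty)$ for some $x$. We use the same word for the positive multiples of $dQ/dP$. Let $M_J$ be the set of compatible $Q\in M$. The two domains of [8] become

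$$C_J=\bigcap_{Q\in M_J}\overline C^{\,Q}\ \subseteq\ K_J=\Big\{f\in\bigcap_{Q\in M_J}L^1(Q): E_Q[f]\le0\ \ \forall Q\in M_J\Big\},$$

where the closure is taken in $L^1(Q)$. For $c<J(\infty)$ and $Y\in L^1_+(P)$, the *expenditure function* is

$$e_c(Y)=\inf\{E[Yf]: f\in L^\infty,\ J(f)\ge c\}.$$

Let $\Pi=\{W\in L^\infty:\operatorname{ess\,inf}W>0\}$.

**Definition 1** *$J$ satisfies the growth condition $G(J)$ if the following holds for every compatible $Y>0$ and every $c<J(\infty)$. First, $WY$ is compatible for all $W\in\Pi$. Second, $e_c(W_nY)\to e_c(Y)$ whenever the $W_n$ lie between two positive constants and $P(W_n\ne1)\to0$.*

**Definition 2** *$J$ has reasonable asymptotic elasticity, $RAE(J)$, if the following holds. Let $f\in L^0$ be bounded from below, let $h_1,h_2,\dots\in L^\infty$ have disjoint supports, and let $c\in\mathbb R$ satisfy $J(f+h_n)\ge c$ for all $n$. Then for each $\varepsilon\in(0,1)$ there are weights $a_n,b_n\in[0,1]$, only finitely many of them nonzero, such that*

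$$\sum a_n\le\varepsilon,\qquad \sum b_n\ge\frac1\varepsilon,\qquad J\Big(f+\sum a_nh_n^+-\sum b_nh_n^-\Big)\ge c-\varepsilon. \tag{1}$$

Concavity alone preserves the level $c$ when $a_n=b_n$ and the weights sum to one. Definition 2 asks for more. By spreading over many rare events, the investor can do with an arbitrarily small total amount of the prizes and can bear an arbitrarily large total amount of the losses.

Our main result is the following.

**Theorem 1** *Under (A1)–(A3) the following are equivalent.*

*i) For every $Q\in\mathbb P$ and $x\in\mathbb R$ with $U_Q(x)<J(\infty)$, there is $f\in L^1(Q)$ with $E_Q[f]\le x$ and $J(f)=U_Q(x)$.*

*ii) In every market with $M_J\cap\mathbb P\neq\emptyset$, and for every $x\in\mathbb R$, there is $f_x\in C_J$ with $J(x+f_x)=U(x)$.*

*iii) $G(J)$ holds.*

*iv) Let $Q\in\mathbb P$ be compatible, let $c<J(\infty)$, and let $f_n\in L^\infty$ satisfy $J(f_n)\ge c$ and $\sup_nE_Q[f_n]<\infty$. Then $(f_n^-)$ is $Q$-uniformly integrable, and $J(f)\ge c$ if $f_n\to f$ a.s.*

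*If $J$ is law invariant, they are also equivalent to:*

*v) $RAE(J)$ holds.*

**Theorem 2** *Assume (A1)–(A3) and one of i)–iv). In every market with $M_J\cap\mathbb P\ne\emptyset$, and for every $x\in\mathbb R$:*

*a) $K_J=C_J$;*

*b) there are $f_x\in K_J$ and $Q_x\in M_J$ such that*

$$U(x)=J(x+f_x)=\max_{f\in K_J}J(x+f)=\min_{Q\in M_J}U_Q(x)=U_{Q_x}(x);$$

*c) if $J$ is strictly increasing, then $Q_x\sim P$ and one can take $f_x=(H\cdot X)_T$, where $H\cdot X$ is a $Q_x$-martingale and a supermartingale under every $Q\in M_J$.*

The difficult implication is i) $\Rightarrow$ iii). For expected utility one builds a market without optimizer from the shape of $u$. For a general $J$ there is no formula to start from, and the compatible measures might a priori form a very thin set. Theorem 3 deals with both difficulties.

### 1.1 The role of (A3)

Without (A3), existence in complete markets does not carry over to incomplete ones.

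Let $P(A)=1/2$, let $q_f$ denote the quantile function of $f$, and set $J(f)=2\int_0^{1/2}q_{f-1_A}(t)\,dt$. This $J$ satisfies (A1) and (A2). A measure $Q$ is compatible exactly when $dQ/dP\le2$. In that case $U_Q(x)=x-Q(A)$ is attained at $x+1_A-Q(A)$. So i) holds.

Let $Q^*$ have a density $Z$ that equals $1$ on $A^c$ and is uniform on $(0,2)$ given $A$. Let $X$ be a $Q^*$-Brownian motion that is independent of $A$ and generates $\mathcal F$ together with $A$. Take the filtration of $X$ enlarged by $A$ at time $0$. The separating densities are $aZ1_A+(2-a)1_{A^c}$ with $0\le a\le2$, and the compatible ones are those with $a\le1$. Lemma 2 below, which does not use (A3), gives $U(0)=-1/2$.

Suppose that $f\in C_J$ attains this value. Let $m$ be a median of $g=f-1_A$. Then

$$-\tfrac12=m-2E[(m-g)^+]\le E[Zg]\le-\tfrac12 .$$

Since $0<Z<2$, equality forces $g=m$, so $f=1_A-1/2$. This is impossible, because $E_{Q^*}[f1_A]\le0$ for every $f\in\overline C^{\,Q^*}$.

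### 1.2 The condition $RAE(J)$ in examples

Let $u:\mathbb R\to\mathbb R$ be increasing, strictly concave and differentiable, with $u(0)=0$, $u'(-\infty)=+\infty$ and $u'(+\infty)=0$. Schachermayer's condition $RAE(u)$ is

$$\limsup_{x\to+\infty}\frac{xu'(x)}{u(x)}<1,\qquad\liminf_{x\to-\infty}\frac{xu'(x)}{u(x)}>1 .$$

Let $w$ be an increasing concave homeomorphism of $[0,1]$. The *rank dependent utility* is

$$J_{u,w}(f)=\int_0^1u(q_f(t))\,dw(t),$$

with value $-\infty$ when the negative part of the integrand is not integrable. The choice $w(t)=t$ gives expected utility.

**Corollary 1** *$J_{u,w}$ satisfies (A1)–(A3) and is strictly increasing. For every such $w$, conditions i)–v) hold if and only if $RAE(u)$ holds.*

**Remark 1** In general, $RAE(J)$ is not a condition on a Bernoulli utility. If $RAE(\Gamma)$ holds and $u:\mathbb R\to\mathbb R$ is any strictly increasing concave function, then $RAE(J)$ holds for $J(f)=\Gamma(u(f))$. Indeed, the variables $k_n=u(f+h_n)-u(f)$ are bounded with disjoint supports, and

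$$u\Big(f+\sum a_nh_n^+-\sum b_nh_n^-\Big)\ge u(f)+\sum a_nk_n^+-\sum b_nk_n^- .$$

For instance, let $\Gamma(f)=\sup_{m\in\mathbb R}\{m+Ev(f-m)\}$ with $v(z)=\frac12-\frac12((1-z)^+)^2$. Then $J$ represents the Gini preferences of [13].

Both $\Gamma$ and $J$ satisfy (A1)–(A3). For decreasing limits, note that $m\mapsto m+Ev(f-m)$ has compact superlevel sets. For (A3), use $\Gamma(f)\le E[Rf]+\frac12E[(R-1)^2]$ with $R=1_B/P(B)$ and $B=\{-1/\delta<g<-\delta\}$.

The expenditure function of $\Gamma$ is $(c+\frac12)E[Y]-E[Y^2]/(2E[Y])$. So $G(\Gamma)$ holds, and with it $RAE(\Gamma)$. Thus ii) holds for Gini preferences with no elasticity condition on $u$.

### 1.3 On related literature

Kramkov and Schachermayer [12] and Schachermayer [20] identified asymptotic elasticity as the sharp market independent condition for expected utility. Our framework is that of Frittelli [8], which builds on the minimax measures of [1] and the growth condition of [9]. Biagini and Černý [3], [4] and Rásonyi [18] weakened the hypotheses considerably, still within expected utility.

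Beyond expected utility, Föllmer and Gundel [7], Schied [21] and Owari [17] give sufficient conditions for robust and variational preferences. Xia and Zhou [23] solve rank dependent problems in complete markets. Bernard and Sturm [2] describe cost-efficient claims in incomplete markets. We know of no earlier necessary and sufficient condition for general concave preferences, and of no general passage from i) to ii).

James' theorem was applied to risk measures by Jouini, Schachermayer and Touzi [11], where it concerns attainment in the dual representation. Versions for unbounded sets and perturbed functions are due to Orihuela and Ruiz Galán [16], Saint Raymond [19], and Delbaen and Orihuela [5]. They assume attainment for all functionals, or on a set of functionals known in advance to be large. Theorem 3 assumes it only where the supremum is finite, and the size of that set is a conclusion.

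The minimization scheme in Lemma 5 is that of Simons' inequality [22], in the form given by Oja [15]. The proof of Theorem 2 a) follows Theorem 3 of [8]. The use of Fatou's lemma for the supermartingale property in Theorem 2 c) follows [3].

## 2 Proofs and auxiliary results

We use two standard facts about a bounded sequence $(g_n)$ in $L^1$ (see [6]).

- *Splitting lemma* (Kadec–Pełczyński). Along a subsequence, there are disjoint sets $B_n$ such that $(g_n1_{B_n^c})$ is uniformly integrable.
- *Komlós' lemma.* Some convex combinations $\tilde g_n\in\operatorname{conv}(g_n,g_{n+1},\dots)$ converge a.s. to an integrable limit.

### 2.1 On compatible measures

**Lemma 1** *Let $Y=dQ/dP$ and $c<J(\infty)$. If $Q$ is not compatible, then $e_c(Y)=-\infty$. If $Q$ is compatible, then $U_Q$ is finite and continuous, $e_c(Y)$ is the unique solution of $U_Q(x)=c$, and*

$$J(f)\le U_Q(E_Q[f])\qquad\text{for all } f\in L^0\cap L^1(Q). \tag{2}$$

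**Proof.** The first claim is immediate. The function $U_Q$ is concave and increasing, with $U_Q(x)\ge J(x)$ and $U_Q(+\infty)=J(\infty)$. If $Q$ is compatible, $U_Q$ is therefore finite, tends to $-\infty$ at $-\infty$, and is strictly increasing while it is below $J(\infty)$. This identifies $e_c(Y)$.

For (2), note that $J(f\wedge n)\le U_Q(E_Q[f\vee(-m)])$, and let $m,n\to\infty$. ■

Since $e_c$ is superadditive and positively homogeneous, sums of compatible densities are compatible.

**Lemma 2** *Let $\mathcal C\subseteq L^\infty$ be nonempty and convex, with $J\le c<J(\infty)$ on $\mathcal C$. Then some compatible probability density $Y$ satisfies $\sup_{f\in\mathcal C}E[Yf]\le e_c(Y)$. Consequently, if $M_J\neq\emptyset$, then $U(x)=\min_{Q\in M_J}U_Q(x)$.*

**Proof.** The set $O=\{f\in L^\infty:J(f)>c\}$ is nonempty, convex, norm open and stable under addition of $L^\infty_+$. Hence there is a finitely additive probability $\nu\in(L^\infty)^*$ with $\sup_{\mathcal C}\nu\le\inf_O\nu=:s$.

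Fix a constant $k\in O$. If $A_n\downarrow\emptyset$ and $\lambda>0$, then $k-\lambda1_{A_n}\in O$ for large $n$, by (A2). So $\lim\nu(A_n)\le(k-s)/\lambda$ for every $\lambda$, and $\nu$ has a density $Y$. By concavity, $\{J\ge c\}\cap L^\infty$ lies in the closure of $O$, so $e_c(Y)=s>-\infty$.

Clearly $U(x)\le U_Q(x)\le J(\infty)$ for $Q\in M$. If $U(x)<J(\infty)$, take $\mathcal C=x+C$ and $c=U(x)$. Since $C$ is a cone, the resulting $Q$ lies in $M_J$. Moreover $x\le e_c(Y)$, which gives $U_Q(x)\le U(x)$. ■

**Lemma 3** *Let $Q\in\mathbb P$ be compatible with density $Y$, let $c<J(\infty)$, and choose $x_0\in\mathbb R$ with $J(x_0)\ge c$. Then*

$$\mathcal A=\{f\in L^1(Q):J(x_0+f)\ge c\}$$

*is closed and convex, and $\{g: tg\in\mathcal A\ \forall t>0\}=L^1_+(Q)$. For $W\in\Pi$,*

$$\sup_{f\in\mathcal A}E_Q[-Wf]=x_0E[WY]-e_c(WY). \tag{3}$$

**Proof.** Let $f_n\in\mathcal A$ converge to $f$ in $L^1(Q)$. Along a subsequence, the variables $\sup_{k\ge n}f_k$ are $Q$-integrable and decrease to $f$. By (2) we have $J<+\infty$ on $L^1(Q)$, so (A2) gives $f\in\mathcal A$.

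If $tg\in\mathcal A$ for all $t>0$, then $2J(tg/2)\ge c+J(-x_0)$, and (A3) forces $g\ge0$. The converse is monotonicity. Formula (3) is Lemma 1 applied to $WY$. ■

### 2.2 A theorem of James type for unbounded sets

In this section $\mu$ is a probability and $\langle W,f\rangle=\int Wf\,d\mu$. The set $\mathcal A\subseteq L^1(\mu)$ is closed and convex, with

$$\{g: tg\in\mathcal A\ \ \forall t>0\}=L^1_+. \tag{4}$$

In particular $0\in\mathcal A$. For $W\in L^\infty$ put

$$\sigma(W)=\sup_{f\in\mathcal A}\langle W,-f\rangle\in[0,+\infty],\qquad D=\{W\in\Pi:\sigma(W)<\infty\}.$$

We assume $D\ne\emptyset$. Interiors and distances in $L^\infty$ refer to the norm. We call $\sigma$ *stable at* $W\in D$ if $\sigma(W+H_n)\to\sigma(W)$ whenever the $W+H_n$ lie between two positive constants and $\mu(H_n\ne0)\to0$.

**Theorem 3** *If the supremum defining $\sigma(W)$ is attained for every $W\in D$, then $D=\Pi$ and $\sigma$ is stable at every point of $\Pi$.*

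We first record some general properties. The function $\sigma$ is sublinear and weak* lower semicontinuous. By (4) and the bipolar theorem, the cone $\{\sigma<\infty\}$ is a weak* dense subset of $L^\infty_+$. So is $D$, which is norm dense in that cone.

If $W\in\operatorname{int}D$, then $\sigma$ is bounded near $W$. Evaluating it at $W-\rho\operatorname{sign}f$ gives constants $\rho,L>0$ such that

$$\langle W,f\rangle\ge\rho\|f\|_1-L\qquad\text{for all } f\in\mathcal A. \tag{5}$$

Hence, if $f_n\in\mathcal A$ and $\|f_n\|_1\to\infty$, the *normalized sequence* $g_n=f_n/\langle W,f_n\rangle$ is defined for large $n$ and bounded in $L^1$. For each $t>0$ we have $tg_n\in\mathcal A$ eventually, and

$$\langle W,g_n\rangle=1,\qquad \liminf_n\langle V,g_n\rangle\ge0\quad\text{for all } V\in D. \tag{6}$$

The next two results do not assume attainment.

**Proposition 1** *Suppose that $\operatorname{int}D\neq\emptyset$ and that $\sigma$ is stable at each point of $\operatorname{int}D$.*

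*(a) If $(f_n)\subseteq\mathcal A$ is bounded in $L^1$, then $(f_n^-)$ is uniformly integrable. If moreover $f_n\to f$ a.s., then $f\in\mathcal A$.*

*(b) $D=\Pi$.*

**Proof.** Fix $W\in\operatorname{int}D$.

(a) Let $A_n\subseteq\{f_n<0\}$ with $\mu(A_n)\to0$. For $\lambda>0$,

$$\lambda\langle 1_{A_n},f_n^-\rangle\le\sigma(W+\lambda1_{A_n})+\langle W,f_n\rangle .$$

The upper limit of the right side is finite and independent of $\lambda$. Hence $\langle1_{A_n},f_n^-\rangle\to0$, which proves uniform integrability.

Suppose that $f_n\to f$ a.s. and $f\notin\mathcal A$. By Fatou's lemma $f\in L^1$, so some $V\in L^\infty$ satisfies $\langle V,-f\rangle>\sigma(V)$. After adding a small multiple of $W$, we may assume $V\in\operatorname{int}D$. Now put $A_n=\{f_n>f+1\}$. Then $\mu(A_n)\to0$ and $f_n1_{A_n^c}\to f$ in $L^1$. For each $\varepsilon>0$,

$$\sigma(V)=\lim_n\sigma(V1_{A_n^c}+\varepsilon V1_{A_n})\ge\langle V,-f\rangle-\varepsilon\|V\|_\infty\sup_n\|f_n\|_1 .$$

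This is a contradiction for small $\varepsilon$.

(b) Suppose that $V\in\Pi\setminus D$, and take $f_n\in\mathcal A$ with $\langle V,f_n\rangle\to-\infty$. Apply Komlós' lemma to the normalized sequence. This gives $\tilde g_n\to g$ a.s. with $\langle W,\tilde g_n\rangle=1$ and $\langle V,\tilde g_n\rangle\le0$.

By (a), $tg\in\mathcal A$ for all $t>0$, so $g\ge0$. By (a) again, $\|\tilde g_n^-\|_1\to0$. Since $V\in\Pi$ and $\langle V,\tilde g_n\rangle\le0$, it follows that $\|\tilde g_n\|_1\to0$. This contradicts $\langle W,\tilde g_n\rangle=1$. ■

**Lemma 4** *Let $V\in\Pi$ lie in the closure of $D$ but not in its interior. Then $\sigma$ takes arbitrarily large finite values in every neighbourhood of $V$.*

**Proof.** Otherwise there is an open ball $B$ centred at $V$, with $\overline B\subseteq\Pi$, such that $\sigma\le L$ on $D\cap\overline B$. Then $D\cap\overline B=\{\sigma\le L\}\cap\overline B$ is weak* closed. Let $\mathcal R$ be the cone of those $H\in L^\infty$ for which

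$$W\in D\cap B,\quad t>0,\quad W+tH\in B\quad\Longrightarrow\quad W+tH\in D .$$

It contains $D$. We show that it is convex and weak* closed.

Any segment $[W,W+tH]\subseteq B$ has a positive distance $d$ from the complement of $B$. Divide it by the points $W_j=W+j\tau H$, where $\tau=t/N$, and suppose that $W_j\in D$.

- Let $H=H'+H''$ with $H',H''\in\mathcal R$, and take $\tau\|H'\|_\infty<d$. Then $W_j+\tau H'\in D\cap B$, and therefore $W_{j+1}\in D$.
- Let $H$ be the weak* limit of a bounded net $(H_i)\subseteq\mathcal R$, and take $\tau\sup_i\|H_i\|_\infty<d$. Then $W_j+\tau H_i\in D\cap B$ for all $i$, and therefore $W_{j+1}\in D$.

In both cases induction on $j$ gives $H\in\mathcal R$. By the Krein–Šmulian theorem $\mathcal R$ is weak* closed, so it contains $L^\infty_+$.

Choose $\lambda\in(0,1)$ with $\lambda V\in B$. Then choose $W\in D$ so close to $V$ that $\lambda W\in B$ and $V-\lambda W\in\Pi$. Every $V'$ near $V$ lies in $B$ and satisfies $V'-\lambda W\in L^\infty_+\subseteq\mathcal R$. Thus $V'\in D$, contrary to $V\notin\operatorname{int}D$. ■

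For the rest of this section we assume the hypothesis of Theorem 3. A *box* is an order interval of $L^\infty$ containing $0$. Given $W\in D$ and a box $\mathcal H$, we call $t\ge0$ *safe* if $W+tH\in D$ for all $H\in\mathcal H$ with $\mu(H\ne0)$ below some positive threshold. The safe numbers form an interval.

**Lemma 5** *Let $t$ be safe for $W$ and $\mathcal H$, and let $\eta>0$. Let $(g_n)$ be bounded in $L^1$, and let $H_n\in\mathcal H$ with $\mu(H_n\neq0)\to0$. After passing to a subsequence, there are $G_0,G_1,G_2,\ldots\in\mathcal H$ such that $\mu(G_0\ne0)<\eta$, $\mu(G_k\ne0)\to0$, and*

$$\sigma(W+tG_0)\le\sigma(W)+\eta,\qquad \limsup_n|\langle G_k-H_n,g_n\rangle|\le\eta\quad\text{for all }k\ge0. \tag{7}$$

**Proof.** Take the sets $B_n$ from the splitting lemma. For $k\ge1$ put $G_k=\sum_{n\ge m+k}H_n1_{B_n}$, with $m$ to be chosen.

Let $G=\sum_{k\ge1}p_kG_k$ be any countable convex combination. It lies in $\mathcal H$ and vanishes outside $\bigcup_{n>m}B_n$. On $B_n$ it equals $H_n\sum_{k\le n-m}p_k$, so $\langle G-H_n,g_n1_{B_n}\rangle\to0$. The sequence $(g_n1_{B_n^c})$ is uniformly integrable. We can therefore fix $m$ so large that every such $G$ satisfies

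$$\mu(G\ne0)<\eta,\qquad W+tG\in D,\qquad\limsup_n|\langle G-H_n,g_n\rangle|\le\eta .$$

It remains to find one such $G$ with $\sigma(W+tG)\le\sigma(W)+\eta$.

Let $\mathcal C_n$ be the set of countable convex combinations of the points $W+tG_k$, $k\ge n$. Put $s_0=0$. Choose successively $z_n\in\mathcal C_n$ such that

$$\sigma(s_{n-1}+2^{1-n}z_n)\le\inf_{z\in\mathcal C_n}\sigma(s_{n-1}+2^{1-n}z)+4^{-n}\eta,$$

and set $s_n=s_{n-1}+2^{-n}z_n$. Let $y_n=2^{n-1}\sum_{k\ge n}2^{-k}z_k\in\mathcal C_n$. Then

$$y_1=s_{n-1}+2^{1-n}y_n,\qquad y_{n+1}=2y_n-z_n .$$

Let $f\in\mathcal A$ attain $\sigma(y_1)$, and write $\ell=\langle\cdot,-f\rangle$. We have $\ell\le\sigma$ and $\ell(y_1)=\sigma(y_1)$. The choice of $z_n$, tested against $z=y_n$, thus gives $\ell(z_n)\le\ell(y_n)+2^{-n-1}\eta$. Hence $\ell(y_{n+1})\ge\ell(y_n)-2^{-n-1}\eta$.

By dominated convergence, $\ell(y_n)\to\ell(W)\le\sigma(W)$. Therefore $\sigma(y_1)\le\sigma(W)+\eta$, and we take $G_0$ with $y_1=W+tG_0$. ■

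Call $(W,\mathcal H)$ *critical* if $W\in\operatorname{int}D$, $W+\mathcal H\subseteq\Pi$, and some $t<1$ is not safe. From a critical pair we can reach, at little cost, a point where $\sigma$ is very steep and which is critical for a very small box.

**Lemma 6** *Let $(W,\mathcal H)$ be critical, and let $\delta,\varepsilon,\eta>0$ with $W+\mathcal H-2\varepsilon\subseteq\Pi$. Then there are $V\in D\cap(W+\mathcal H)$ and $W'\in D$ such that $(W',[-\varepsilon,\varepsilon])$ is critical and*

$$\sigma(V)+\delta=\sigma(W')\le\sigma(W)+2\delta,\qquad\|W'-V\|_\infty\le\varepsilon,\qquad\|W'-W\|_1\le\eta. \tag{8}$$

**Proof.** The supremum $\theta$ of the safe numbers lies in $(0,1)$. Choose $0<t_0<\theta<t_1<t_2<1$ such that $(t_2-t_0)\|H\|_\infty\le\varepsilon/2$ for all $H\in\mathcal H$.

Since $t_1$ is not safe, there are $H_n\in\mathcal H$ and $f_n\in\mathcal A$ with $\mu(H_n\ne0)\to0$ and $\langle W+t_1H_n,f_n\rangle\le-n$. The normalized sequence satisfies $\langle H_n,g_n\rangle\le-1/t_1$. Put $\kappa=t_2/t_1-1>0$.

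Apply Lemma 5 with $t=t_0$ and a small $\eta'<\min(\delta,\kappa/2)$. Set $V=W+t_0G_0$, so that $\sigma(V)\le\sigma(W)+\delta$. Some number larger than $t_0$ is safe and $W$ is interior, so $V\in\operatorname{int}D$ if $\eta'$ is small enough.

For $t\in[t_0,t_2]$ and $k\ge1$, (7) gives

$$\limsup_n\,\langle W+tG_0+(t_2-t)G_k,\ g_n\rangle\le1-\frac{t_2}{t_1}+\eta'\le-\frac\kappa2 .$$

With $d=\kappa/(2\sup_n\|g_n\|_1)$, it follows from (6) that

$$\operatorname{dist}\big(W+tG_0+(t_2-t)G_k,\ D\big)\ge d. \tag{9}$$

In particular $W+t_2G_0\notin D$. So the segment from $V$ to $W+t_2G_0$, which lies in $\Pi$, contains a boundary point of $D$. Fix $\eta''<\min(d,\varepsilon/2)$. By Lemma 4 there is $V'\in D$ within distance $\eta''$ of this point, with $\sigma(V')>\sigma(V)+\delta$.

On the segment $[V,V']$ the function $\sigma$ is finite, convex and lower semicontinuous, hence continuous. So some $W'\in[V,V')\subseteq\operatorname{int}D$ has $\sigma(W')=\sigma(V)+\delta$. This $W'$ is within $\eta''$ of $W+tG_0$ for some $t\in[t_0,t_2]$. Thus (8) holds when $\eta'$ and $\eta''$ are small.

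Finally, (9) shows that $W'+(t_2-t)G_k\notin D$ for all $k\ge1$. Since $\|(t_2-t)G_k\|_\infty\le\varepsilon/2$, the number $1/2$ is not safe for $W'$ and $[-\varepsilon,\varepsilon]$. ■

**Proof of Theorem 3.** *Step 1: $\operatorname{int}D\ne\emptyset$, and no pair is critical.*

If $\operatorname{int}D=\emptyset$, then for every $W\in D$ and all $\delta,\varepsilon,\eta>0$ there is $W'\in D$ satisfying (8) with $V=W$. This follows from Lemma 4 and the continuity of $\sigma$ on segments of $D$. In this case, start from any $W_0\in D$ and $\mathcal H_0=\{0\}$. If instead there is a critical pair, start from such a pair $(W_0,\mathcal H_0)$ and use Lemma 6.

In either case let $\alpha>0$ be a lower bound for the elements of $W_0+\mathcal H_0$. Put

$$\delta_k=2^{-k},\qquad\varepsilon_k=4^{-k-1}\alpha,\qquad\mathcal H_k=[-\varepsilon_k,\varepsilon_k].$$

By induction we obtain $V_k\in D\cap(W_{k-1}+\mathcal H_{k-1})$ and $W_k\in D$ with

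$$\sigma(V_k)+\delta_k=\sigma(W_k)\le\sigma(W_{k-1})+2\delta_k,\qquad\|W_k-V_k\|_\infty\le\varepsilon_k .$$

All elements of $W_k+\mathcal H_k$ are at least $5\alpha/6$, so the induction can continue.

After step $k$, pick $f_k\in\mathcal A$ with $\langle W_k,-f_k\rangle\ge\sigma(W_k)-\delta_k/4$. At each step $j\ge2$, the difference $W_j-W_{j-1}$ is bounded by $2\varepsilon_{j-1}$ and is as small in $L^1$ as we wish. We may therefore require

$$|\langle W_j-W_{j-1},f_k\rangle|\le\delta_j/4\qquad\text{for all }k<j .$$

The $W_k$ converge in norm to some $W_\infty\in\Pi$, and $\|W_\infty-V_k\|_\infty\le3\varepsilon_k$. Lower semicontinuity gives $\sigma(W_\infty)\le\sigma(W_0)+2$, so $W_\infty\in D$. Moreover

$$\sigma(W_\infty)\ge\langle W_\infty,-f_k\rangle\ge\sigma(W_k)-\delta_k/2=\sigma(V_k)+\delta_k/2 .$$

Let $f\in\mathcal A$ attain $\sigma(W_\infty)$. Then

$$\delta_k/2\le\langle W_\infty-V_k,-f\rangle\le3\varepsilon_k\|f\|_1\qquad\text{for all }k .$$

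This is impossible, since $\delta_k/\varepsilon_k\to\infty$.

*Step 2: $\sigma$ is stable at each $W\in\operatorname{int}D$.*

Let $(H_n)$ be as in the definition of stability. Choose a box $\mathcal H$ containing all $H_n$, and $\lambda>1$, such that $W+\lambda\mathcal H\subseteq\Pi$. By Step 1 the pair $(W,\lambda\mathcal H)$ is not critical. So every $t<\lambda$ is safe for $W$ and $\mathcal H$.

We have $\liminf\sigma(W+H_n)\ge\sigma(W)$ by lower semicontinuity. Suppose that, along a subsequence,

$$\langle W+H_n,-f_n\rangle\ge\sigma(W)+\delta\qquad\text{with } f_n\in\mathcal A,\ \delta>0 .$$

If $(f_n)$ is bounded in $L^1$, apply Lemma 5 with $g_n=f_n$, $t=1$ and $\eta<\delta/2$. The two estimates in (7) give $\sigma(W)+\delta-\eta\le\sigma(W+G_0)\le\sigma(W)+\eta$, a contradiction.

Otherwise we may assume $\|f_n\|_1\to\infty$. The normalized sequence then satisfies $\langle H_n,g_n\rangle\le-1$. Apply Lemma 5 with $1<t<\lambda$ and $\eta<1-1/t$. It yields $W+tG_0\in D$ with $\limsup_n\langle W+tG_0,g_n\rangle\le1-t+t\eta<0$. This contradicts (6).

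By Proposition 1 (b) we now have $D=\Pi$. Since $\Pi$ is open, the theorem follows. ■

### 2.3 The growth condition and $RAE(J)$

In this section $J$ is law invariant and satisfies (A1)–(A3).

**Proposition 2** *$G(J)$ implies $RAE(J)$.*

**Proof.** Suppose that Definition 2 fails for $f$, $(h_n)$, $c$ and $\varepsilon$. Let $\mathcal G$ be the convex set of claims $f+\sum a_nh_n^+-\sum b_nh_n^-$, with weights as in that definition satisfying the first two conditions in (1). Then $J<c-\varepsilon$ on $\mathcal G$. By (A2) we have $c\le J(\infty)$, so $c'=c-\varepsilon/2<J(\infty)$.

Apply Lemma 2 to the bounded claims dominated by elements of $\mathcal G$. By monotone convergence and Lemma 1, some compatible probability density $Y$ satisfies

$$\sup_{g\in\mathcal G}E[Yg]\le e_{c-\varepsilon}(Y)<e_{c'}(Y).$$

In particular $E[Y|f|]<\infty$ and $\sup_nE[Yh_n^+]<\infty$.

We first make $Y$ strictly positive. Suppose that $p=P(Y>0)<1$. Put $F=f^++\sum h_n^+$, which is finite, and

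$$N=1_{\{Y>\beta\}}+(1+F)^{-1}1_{\{Y\le\beta\}},$$

with $\beta>0$ so small that $E[N]\ge p$. Then $0<N\le1$ and $\sup_{\mathcal G}E[Ng]<\infty$.

Let $y$ be the decreasing rearrangement of $Y$, which vanishes on $(p,1)$. For bounded $g$ with $J(g)\ge c'$, the Hardy–Littlewood and Chebyshev inequalities and law invariance give

$$\frac{E[Ng]}{E[N]}\ge\frac1p\int_0^pq_g\,dt\ge\int_0^1y\,q_g\,dt\ge e_{c'}(Y).$$

Thus $e_{c'}(N)>-\infty$. After adding a small multiple of $N$ to $Y$, we may assume that $Y>0$ and

$$\sup_{g\in\mathcal G}E[Yg]<e_{c'}(Y). \tag{10}$$

Let $W_n$ equal $\varepsilon$ on $\{h_n>0\}$, $1/\varepsilon$ on $\{h_n<0\}$, and $1$ elsewhere. By $G(J)$ and Lemma 1,

$$e_{c'}(Y)+o(1)=e_{c'}(W_nY)\le E[W_nY(f+h_n)]=E\big[Y(f+\varepsilon h_n^+-\varepsilon^{-1}h_n^-)\big]+o(1).$$

Average over $\lceil1/\varepsilon\rceil$ consecutive large indices. The averaged claim belongs to $\mathcal G$, which contradicts (10). ■

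**Proposition 3** *$RAE(J)$ implies condition iv).*

**Proof.** *Step 1.* Assume in addition that $(f_n)$ is bounded in $L^1(Q)$. From any subsequence we can extract a further one, with disjoint sets $B_n$, such that $f_n1_{B_n^c}$ converges weakly to some $r\in L^1(Q)$ and $E_Q[f_n^-1_{B_n}]$ converges to some $s\ge0$. If $(f_n)$ converges a.s., its limit is $r$. It suffices to prove that $s=0$ and $J(r)\ge c$.

By Mazur's lemma there are convex combinations $r_k$ of the $f_n1_{B_n^c}$, over successive blocks of indices, with $\sum_k E_Q|r_k-r|<\infty$. Let $h_k$ be the same combinations of the $f_n1_{B_n}$. They are bounded and have disjoint supports. Also $J(r_k+h_k)\ge c$, $E_Q[h_k^-]\to s$, and $L=\sup_kE_Q[h_k^+]<\infty$.

Take $m$ so large that $E_Q[h_k^-]\ge s/2$ for $k\ge m$, and put

$$f^{(m)}=\big(r\vee(-m)\big)+\sum_{k\ge m}|r_k-r| .$$

Then $J(f^{(m)}+h_k)\ge c$ for $k\ge m$. Choose weights as in (1) for this sequence. Lemma 1 gives

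$$-\infty<e_{c-1}(dQ/dP)\le E_Q[f^{(m)}]+\varepsilon L-\frac{s}{2\varepsilon}.$$

Letting $\varepsilon\to0$ shows that $s=0$.

Furthermore $J(f^{(m)}+\sum a_kh_k^+)\ge c-\varepsilon$, and this claim is within $\varepsilon L$ of $f^{(m)}$ in $L^1(Q)$. The superlevel sets are closed by Lemma 3, so $J(f^{(m)})\ge c$. Letting $m\to\infty$ gives $J(r)\ge c$.

*Step 2.* We show that the additional assumption always holds. Otherwise $E_Q[f_n^-]\to\infty$ along a subsequence. Write $dQ/dP$ as a decreasing function of a uniform variable $\xi$, and replace $f_n$ by $q_{f_n}(\xi)$. This keeps $J(f_n)$, does not increase $E_Q[f_n]$, and does not decrease $E_Q[f_n^-]$.

Put $L_n=E_Q|f_n|$ and $g_n=f_n/L_n$. Then $\liminf E_Q[g_n^-]\ge1/2$. The $g_n$ are increasing functions of $\xi$ with norm one. By Helly's theorem a subsequence converges a.s. to some $g$.

Take $x_0$ as in Lemma 3. For $t>0$, apply Step 1 to $(1-t/L_n)x_0+tg_n$ with $n$ large. We find that $(g_n^-)$ is $Q$-uniformly integrable and that $J(x_0+tg)\ge c$. Lemma 3 gives $g\ge0$. Hence $E_Q[g_n^-]\to0$, a contradiction. ■

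### 2.4 Rank dependent utility

**Proposition 4** *$J=J_{u,w}$ satisfies (A1)–(A3) and is strictly increasing. If $RAE(u)$ holds, then $G(J)$ holds. If $RAE(u)$ fails, then $RAE(J)$ fails.*

**Proof.** Let $\mathcal D$ be the set of probability densities $R$ with $E[R1_A]\le w(P(A))$ for all $A$. It is convex and weakly compact, and it contains $w'(\xi)$ for every uniform variable $\xi$. The standard representation of the Choquet integral reads

$$J(f)=\min_{R\in\mathcal D}E[Ru(f)],\qquad f\in L^\infty. \tag{11}$$

Property (A2) follows from monotone convergence for quantile functions. Concavity holds on $L^\infty$ by (11), and passes to $L^0$ by truncation and (A2). Strict monotonicity is clear.

For (A3), the case $J(g)=-\infty$ follows from concavity. If $J(g)$ is finite, note that $u(tz)/t$ decreases, as $t\to\infty$, to $0$ for $z\ge0$ and to $-\infty$ for $z<0$. Then use monotone convergence.

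*Suppose that $RAE(u)$ holds.* Let $\Phi(y)=\sup_z\{u(z)-yz\}$. By [9] (see [8], Proposition 1), for each compact interval $I\subset(0,\infty)$ there are $\alpha,\beta>0$ with

$$\Phi^+(\lambda y)\le\alpha\Phi^+(y)+\beta(y+1),\qquad y>0,\ \lambda\in I. \tag{12}$$

For $Y>0$ put $J^*(Y)=\sup_{f\in L^\infty}\{J(f)-E[Yf]\}$. By (11) and the minimax theorem,

$$J^*(Y)=\min_{R\in\mathcal D}E[R\,\Phi(Y/R)],$$

where the integrand is $+\infty$ on $\{R=0\}$.

For every $y>0$ we have $e_c(Y)\ge(c-J^*(yY))/y$. Let $Y=dQ/dP>0$ be compatible, and let $y>0$ be a supergradient of $U_Q$ at $e_c(Y)$. For this $y$, equality holds. Let $R$ attain $J^*(yY)$. By (12), the variables $R\,\Phi(yWY/R)$, with $W$ taking values in $I$, have a common integrable upper bound.

Hence $WY$ is compatible for all $W\in\Pi$. For $W_n$ as in Definition 1 we also get $\limsup J^*(yW_nY)\le J^*(yY)$, and so $\liminf e_c(W_nY)\ge e_c(Y)$. The opposite inequality for the upper limit holds because $e_c$ is upper semicontinuous on $L^1_+$. This proves $G(J)$.

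*Suppose that $RAE(u)$ fails at $-\infty$.* Fix $\delta_n>0$ with $\sum\delta_n\le1/8$, and a uniform variable $\xi$. There are $x_n\to\infty$, growing as fast as we like, such that the elasticity of $u$ at $-x_n$ is at most $1+\delta_n$. The tangent at $-x_n$ gives

$$u(-bx_n)\le-(b-\delta_n)^+|u(-x_n)|,\qquad 0\le b\le1 .$$

Define $s_n$ by $w(s_n)|u(-x_n)|=1$, and arrange that $w(s_{n+1})\le w(s_n)/2$. Put $h_n=-x_n1_{\{s_{n+1}<\xi\le s_n\}}$. Then $J(h_n)\ge-1$. On the other hand, (11) with $R=w'(\xi)$ gives

$$J\Big(-\sum b_nh_n^-\Big)\le-\frac12\sum(b_n-\delta_n).$$

So (1) fails for $f=0$, $c=-1$ and small $\varepsilon$.

*Suppose that $RAE(u)$ fails at $+\infty$.* Then $u$ is unbounded above. In the same way we find $x_n\to\infty$ with $u(ax_n)\le(a+\delta_n)u(x_n)$ for $0\le a\le1$. Let $\bar w(s)=1-w(1-s)$. Define $s_n$ by $\bar w(s_n)u(x_n)=1$, and arrange that $\bar w(s_n-s_{n+1})\ge\bar w(s_n)/2$.

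Put $h_n=x_n1_{\{s_{n+1}<1-\xi\le s_n\}}$. Then $J(h_n)\ge1/2$, while (11) with $R=w'(\xi)$ gives $J(\sum a_nh_n)\le\sum(a_n+\delta_n)$. So (1) fails for $f=0$, $c=1/2$ and $\varepsilon=1/8$. ■

### 2.5 Proof of Theorems 1 and 2

**Proof of Theorem 1.**

i) $\Rightarrow$ iii). Let $Y=dQ/dP>0$ be compatible and let $c<J(\infty)$. Take $\mu=Q$ and the set $\mathcal A$ of Lemma 3. By (3), $D$ is the set of $W\in\Pi$ such that $WY$ is compatible. In particular $1\in D$.

For $W\in D$, let $Q'$ have density $Y'=WY/E[WY]$. Then $L^1(Q')=L^1(Q)$ and $U_{Q'}(e_c(Y'))=c$. Condition i) for $Q'$ and $x=e_c(Y')$ says that $\sigma(W)$ is attained. Theorem 3 and (3) give $G(J)$.

iii) $\Rightarrow$ iv). In the same notation, $G(J)$ says that $D=\Pi$ and that $\sigma$ is stable on $\Pi$. By (5) with $W=1$, the sequence $(f_n-x_0)\subseteq\mathcal A$ is bounded in $L^1(Q)$. Now apply Proposition 1 (a).

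iv) $\Rightarrow$ ii). Fix $Q_0\in M_J\cap\mathbb P$, and take $f_n\in C$ with $J(x+f_n)\to U(x)$. By iv), applied to a tail of the sequence, $(f_n)$ is bounded in $L^1(Q_0)$. Convex combinations are again maximizing, so by Komlós' lemma we may assume $f_n\to f_x$ a.s. Applying iv) for every $c<U(x)$ gives $J(x+f_x)\ge U(x)$.

Let $Q\in M_J$. Condition iv) for $(Q+Q_0)/2$ shows that $(f_n^-)$ is $Q$-uniformly integrable. Therefore $f_x\in L^1(Q)$ and $f_n\wedge f_x\to f_x$ in $L^1(Q)$. The cone $\overline C^{\,Q}$ is stable under subtraction of $L^1_+(Q)$, so it contains $f_x$. Thus $f_x\in C_J$.

By (2) and Lemma 2, $J(x+f)\le U(x)$ for every $f\in K_J$. In particular $J(x+f_x)=U(x)$.

ii) $\Rightarrow$ i). The space $(\Omega,\mathcal F,Q)$ is isomorphic to Wiener space modulo null sets. It therefore carries a $Q$-Brownian motion $X$ that generates $\mathcal F$. In its own filtration $X$ is a $P$-semimartingale, with $M=\{Q\}$ and $C=\{f\in L^\infty:E_Q[f]\le0\}$. For this market, ii) gives i).

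If $J$ is law invariant, Propositions 2 and 3 give iii) $\Rightarrow$ v) $\Rightarrow$ iv). ■

Corollary 1 follows from Theorem 1 and Proposition 4.

**Proof of Theorem 2.**

a) Suppose that $h\in K_J$ and $h\notin\overline C^{\,Q}$ for some $Q\in M_J$. Replacing $Q$ by $(Q+Q_0)/2$, we may assume $Q\sim P$. By separation there is $W\in L^\infty_+$ with $E_Q[Wf]\le0<E_Q[Wh]$ for all $f\in C$. After adding a small constant and normalizing, $W\in\Pi$ and $E_Q[W]=1$. The measure $W\,dQ$ is separating, and it is compatible by $G(J)$. This contradicts $h\in K_J$.

b) This was shown in Lemma 2 and in the proof of iv) $\Rightarrow$ ii).

c) Take $f_n$ and $f_x$ from that proof. By (2), $x+f_x$ is optimal among all claims whose $Q_x$-price is at most $x$. Since $J$ is strictly increasing, this forces $Q_x\sim P$ and $E_{Q_x}[f_x]=0$.

Choose integrals $S^n=H^n\cdot X$, each bounded from below, with $S^n_T\ge f_n$. Then $(S^n_T-f_x)^-\to0$ in $L^1(Q_x)$ and $E_{Q_x}[S^n_T-f_x]\le0$. Hence $S^n_T\to f_x$ in $L^1(Q_x)$.

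Under $Q_x$, the process $S^n$ is the sum of the martingale $E_{Q_x}[S_T^n|\mathcal F_t]$ and a nonnegative supermartingale whose initial mean tends to zero. By Burkholder's weak type inequality, $S^n$ converges in the semimartingale topology to $S_t=E_{Q_x}[f_x|\mathcal F_t]$. The stochastic integrals of $X$ form a closed set in this topology (Mémin [14]). So $S=H\cdot X$ for some $H$.

Finally let $Q\in M_J$. We have $(S^n_t)^-\le E_Q[f_n^-|\mathcal F_t]$, so these negative parts are $Q$-uniformly integrable. Since $E_Q[S^n_t]\le0$, it follows that $S_t\in L^1(Q)$ and $S^n_t\wedge S_t\to S_t$ in $L^1(Q)$. For $s\le t$, let $n\to\infty$ in $E_Q[S^n_t\wedge S_t|\mathcal F_s]\le S^n_s$. This gives $E_Q[S_t|\mathcal F_s]\le S_s$. ■
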